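# Counting the steady states of L0 regularization-based compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid system for L0-regularization-based compressed sensing alternates between an Ising machine, which selects the support, and least squares, which fits the amplitudes. Aonishi et al. suggested that this system fails where many quasi steady states appear, and that observation noise may remove them. We ask how many steady states there are, and answer rigorously for Gaussian observation matrices. For compression rates up to 1/2, we determine their number up to a factor $1+o(1)$. A fraction of order $N^{-1/2}$ of all supports of maximal size is steady, and this fraction increases with the noise. For all parameter values, exponentially many steady states lie arbitrarily close to the ground-state energy density. At small threshold, we classify the steady states near the source signal. Their entropy has a closed form, which also increases with the noise. Without noise their errors fill a band, and lowering the threshold selects its worst end.

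## 1. Introduction

Ising machines are attractive for sparse estimation because choosing a support is a binary problem with dense couplings. Given an $M$-by-$N$ matrix $A$ and an observation $y$, L0-regularization-based compressed sensing (L0-RBCS) minimizes
$$\mathcal H=\tfrac12\|y-A(\sigma\circ r)\|^2+\lambda\|\sigma\|_0,\qquad \sigma\in\{0,1\}^N,\ r\in\mathbb R^N. \tag{1}$$
Aonishi, Mimura, Okada and Yamamoto [1] proposed updating $\sigma$ on a coherent Ising machine and $r$ on a digital processor, while lowering the threshold $\eta=\sqrt{2\lambda}$. They described the steady state by macroscopic equations (MEs), resolving the two-valued response of each spin by a Maxwell rule.

In their noiseless experiments, the system started from $r=0$ fails beyond a line that lies short of the theoretical limit. With observation noise, it comes closer to the limit of the MEs. They suspected that many quasi steady states appear beyond this line, and conjectured that noise breaks the symmetries that create them. This raises two questions. How many solutions do the stationary equations have? Does noise reduce their number?

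Up to ties, these solutions are the coordinate-wise minima of the L0-penalized cost. Every support with independent columns gives a local minimum [2], and coordinate-wise conditions were introduced to discard such minima [3–5]. In statistical mechanics, the average number of one-flip stable states of the Sherrington–Kirkpatrick model was computed in [6], and rigorously in [7]. For L0-RBCS, entropies and clusters have been studied by the non-rigorous replica method [8, 9]. On the rigorous side, an overlap gap is known for binary signals of sublinear sparsity [10]. Replica-symmetric formulas have been proved for non-convex penalties with Lipschitz proximal maps [11], a condition that excludes hard thresholding. We know of no rigorous count of the steady states of a typical instance at proportional sparseness.

In this paper, we count all steady states (Theorem 1), bound the number of low-energy ones from below (Theorem 2), and classify those near the source signal (Theorems 3 and 4). Exponentially many exist on both sides of the line found in [1]. In both cases where we obtain a sharp count, noise increases it.

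## 2. Methods

### 2.1. Steady states of the hybrid system

Identify $\sigma$ with its support $S$. We require $|S|\le M$, so that the least-squares step has a unique solution. Let $r=r(S)$ be that solution, extended by zero outside $S$, and put
$$e_S=y-Ar,\qquad \mathcal H(S)=\tfrac12\|e_S\|^2+\lambda|S|.$$
After the columns $A_i$ are normalized, the local field of [1] is
$$h_i(S)=\|A_i\|\,r_i+\langle A_i,e_S\rangle/\|A_i\|.$$
We call $S$ a *steady state* if
$$S=\{i:|h_i(S)|>\eta\}. \tag{2}$$
These are Eqs. (6)–(8) of [1] for signed signals.

### 2.2. Observation model

We use the signed Gaussian source of [1]. Fix $a,\alpha\in(0,1)$, $\eta>0$ and $\beta\ge0$, and let $M=\alpha N+O(1)$. The true support $T$ has $aN+O(1)$ sites, and the other sites are called *null*. The source signal $x$ has standard Gaussian entries on $T$ and vanishes elsewhere. We observe
$$y=Ax+\beta n,$$
where the entries of $A$ are $\mathrm N(0,1/M)$, those of $n$ are $\mathrm N(0,1)$, and all variables are independent. The root-mean-square error (RMSE) of $S$ is $\|r(S)-x\|/\sqrt N$.

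"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed parameters. Positive constants $c,C$ do not depend on $N$ and may change between occurrences.

### 2.3. Pure local field

When $a<\alpha$, put $\kappa=1-a/\alpha$ and define the *pure local field*
$$u(S)=r(S)+\kappa^{-1}A^{\mathsf T}e_S,\qquad u^\circ=u(T).$$
Since $\max_i|\|A_i\|-1|\to0$ in probability, Eq. (2) says, up to factors $1+o(1)$, that
$$|u_i|>\eta\ \text{ on } S,\qquad |u_i|\le\eta/\kappa\ \text{ off } S. \tag{3}$$
A site with $\eta<|u_i|\le\eta/\kappa$ is therefore compatible with either value of its spin.

### 2.4. Outline of the derivation

1. For the total number, we use a second-moment argument. Two supports become independent once everything except their private null columns is revealed (Appendix B).
2. For low energies, we replace $\lambda$ by site-dependent prices. The minimizer remains steady throughout a range of prices, and random prices produce exponentially many minimizers (Appendix C). Counting by optimizing random weights is an idea of Barvinok [12]. The critical price of a site is used as in the isolation lemma [13].
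3. Near the source signal, a restricted isometry estimate in the style of [14] shows that $u(S)$ is close to $u^\circ$. Prices then let us prescribe almost all of the two-valued spins (Appendix D).

## 3. Results

### 3.1. Total number of steady states

**Theorem 1.** *Let $\mathcal N$ be the number of steady states. If $\alpha\le1/2$, then*
$$\mathcal N=(1+o(1))\binom NM\frac{\sqrt{a(1-\alpha)+\alpha\beta^2}}{\alpha\eta\sqrt N}, \tag{4}$$
*where $o(1)\to0$ in probability. For every $\alpha<1$, the right side counts the steady states with $|S|=M$.*

For $\alpha\le1/2$, the stationary equations thus reduce the number of admissible supports by only a polynomial factor, however large the fixed threshold is. The exponential growth rate is the binary entropy of $\alpha$, independently of $a$, $\eta$ and $\beta$. Noise multiplies the count by
$$\Big(1+\frac{\alpha\beta^2}{a(1-\alpha)}\Big)^{1/2}.$$

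The states that dominate (4) interpolate the data with very large amplitudes. We therefore turn to states that a good optimizer could encounter.

### 3.2. Steady states of low energy

**Theorem 2.** *For all $a,\alpha\in(0,1)$, $\eta>0$ and $\beta\ge0$, there are $c,\varepsilon_0>0$ with the following property. For each fixed $\varepsilon\in(0,\varepsilon_0)$, w.h.p. at least $\exp(c\varepsilon^2N)$ steady states satisfy*
$$\mathcal H(S)\le\min\mathcal H+\varepsilon N$$
*and have $\sigma$ equal to an exact ground state of (1) at the fixed vector $r=r(S)$.*

No noise level removes these states. Moreover, an ideal Ising machine supplied with $r(S)$ cannot lower their energy.

### 3.3. Steady states near the source signal

Let $a<\alpha$. Call $S$ *near* if $|S\triangle T|\le\delta_1N$, where $\delta_1=\delta_1(a,\alpha)>0$ is fixed in Appendix D. In Sections 3.3 and 3.4, we take $N\to\infty$ first. The symbol $o(1)$ then denotes a quantity that vanishes as $\eta+\beta/\eta\to0$.

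Define
$$T_1=\{i:|u_i^\circ|>\eta/\kappa\},\qquad W=\{i:\eta<|u_i^\circ|\le\eta/\kappa\},$$
$$w=\sqrt{\frac2\pi}\,\frac{a^2}{\alpha-a}\,\eta+(1-a)\,\mathbb P\Big(|z|>\frac{\eta\sqrt\kappa}{\beta}\Big). \tag{5}$$
Here $z$ is standard Gaussian, and the second term is zero when $\beta=0$.

**Theorem 3.** *With high probability, $|W|=(1+o(1))wN$ and the following hold.*

*(a) Every near steady state is within $o(w)N$ sites of a set $T_1\cup U$ with $U\subset W$. Conversely, every such set is within $o(w)N$ sites of a near steady state.*

*(b) The number of near steady states is $2^{(1+o(1))wN}$.*

The first term of (5) counts small true amplitudes. The second counts null sites that noise has moved into the two-valued window. It dominates, for example, when $\eta/\beta\to\infty$ more slowly than $\sqrt{\log(1/\eta)}$. In that range, noise multiplies the number of accurate steady states by a factor exponential in $N$.

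### 3.4. Error band and threshold reduction when $\beta=0$

Put
$$R(\theta)=\sqrt{\frac2\pi}\,\frac{a\,\theta^3}{3\kappa}.$$

**Theorem 4.** *Let $a<\alpha$ and $\beta=0$. The following hold w.h.p.*

*(a) Every near steady state has $\mathrm{RMSE}^2=(1+o(1))R(\theta)$ for some $\theta\in[\eta,\eta/\kappa]$. Every $\theta$ in this interval occurs.*

*(b) For small $\eta$, every other steady state has $\mathrm{RMSE}>\sqrt{\delta_1}\,\eta/4$.*

*(c) Fix $\zeta\in(0,1)$ and a sufficiently small $\eta_0$, and let $\eta_k=\eta_0\zeta^k$. Start from any near steady state $S_0$ at threshold $\eta_0$, and iterate*
$$S_{k+1}=\{i:|h_i(S_k)|>\eta_k\}. \tag{6}$$
*Then $S_{k+1}$ has $\mathrm{RMSE}^2=(1+o(1))R(\eta_k/\kappa)$, where $k\to\infty$ after $N\to\infty$.*

Iteration (6) idealizes Algorithm 1 of [1]. It is also a form of the primal-dual active set method with continuation [15].

The two ends of the band differ in RMSE by the factor $\kappa^{-3/2}$, which diverges as $a\to\alpha$. For comparison, a formal small-$\eta$ expansion of the $A_s\to\infty$ MEs of [1] gives $R(\theta)$ with
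$$\theta=\frac{2(\alpha+a)}{2\alpha+a}\,\eta<\tfrac43\eta.$$
This expansion is not used in our proofs. It indicates that the Maxwell rule picks an interior point of the band, whereas (6) picks its upper end.

## 4. Discussion

### 4.1. Summary and conclusion

Exponentially many low-energy steady states exist throughout the phase diagram, with or without noise. Their existence therefore cannot distinguish successful from unsuccessful reconstruction. Noise increases both the total count (4) and the entropy (5) of the accurate states. If "quasi steady states" are taken to be solutions of the stationary equations, the benefit of noise observed in [1] cannot be attributed to their disappearance.

### 4.2. Scope of the assumptions

We have treated signed Gaussian signals and exact solutions of (2). We have not analysed the stochastic oscillator equations of [1] or the lifetimes of these states under quantum noise. For $\alpha>1/2$, Eq. (4) is only a lower bound on the total number. The exponent $\varepsilon^2$ in Theorem 2 is not claimed to be sharp.

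### 4.3. Basins of attraction

Counting states does not measure their basins, so our results do not contradict the experiments of [1]. The noisy runs there also use a terminal threshold tuned to the noise, which may account for part of the improvement. Theorem 4(c) describes the state selected after the neighbourhood of the signal has been reached. It does not decide when that neighbourhood is reached from $r=0$.

## Appendix A. Least squares on a fixed support

Let $P_S$ project onto the orthogonal complement of the columns in $S$, and put
$$\nu_S^2=\|x_{S^c}\|^2+M\beta^2.$$
Given $x$, the vector $y-A_Sx_S$ is $\mathrm N(0,\nu_S^2I/M)$ and independent of $A_S$. Hence, for $|S|=k\le M$,
$$(r-x)_S\overset d=\frac{\nu_S\,g}{\chi_{M-k+1}},\qquad \|e_S\|^2\overset d=\frac{\nu_S^2\chi^2_{M-k}}{M}, \tag{A.1}$$
where $g$ is a standard Gaussian vector independent of the chi variable. The first identity follows from rotation invariance and the fact that $1/(G^{\mathsf T}G)^{-1}_{11}$ is the squared distance of the first column of $G$ from the span of the others.

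**Lemma 1.** *For each $\kappa_0>0$ there is $C$ such that, w.h.p., all $S$ with $|S|\le(1-\kappa_0)M$ satisfy $\|r-x\|^2\le C\nu_S^2$ and $\|e_S\|^2\ge\nu_S^2/C$.*

*Proof.* Use (A.1), the bound $\mathbb P(\chi_d^2\le td)\le(et)^{d/2}$, and the upper tail of $\|g\|^2$. For large $C$, each $S$ fails with probability at most $3\cdot4^{-N}$. There are at most $2^N$ sets. ∎

For positive prices $p_1,\dots,p_N$, define
$$F_p(S)=\tfrac12\|e_S\|^2+\sum_{i\in S}p_i,\qquad \kappa_i=\|P_{S\setminus\{i\}}A_i\|^2\le\|A_i\|^2.$$
Removing $i\in S$ and refitting raises $\|e_S\|^2$ by $\kappa_ir_i^2$. When $|S|<M$, adding $j\notin S$ lowers it by $\langle A_j,e_S\rangle^2/\kappa_j$. If the respective move does not lower $F_p$, then
$$\kappa_ir_i^2\ge2p_i,\qquad \langle A_j,e_S\rangle^2\le2p_j\kappa_j. \tag{A.2}$$

We also use the following bound [16]. For $m\le d$, all singular values of a $d$-by-$m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$. In particular, $\|A\|\le C$ w.h.p.

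## Appendix B. Proof of Theorem 1

Condition on $x$. We may assume that $\sum x_i^2=(a+o(1))N$ and $\sum x_i^4\le CN$. Put
$$\nu^2=a(1-\alpha)+\alpha\beta^2,\qquad p_*=\frac{\nu}{\alpha\eta\sqrt N}.$$
If $|S|=M$, then $e_S=0$, so the conditions off $S$ hold automatically. Let $E_S$ be the event $\min_{i\in S}|r_i|>\eta$. It suffices to count these events for each fixed $\eta$, because w.h.p. the number of steady states of size $M$ lies between the counts at $(1\pm\varepsilon)\eta$.

**Typical pairs.** For sets $S,S'$ of size $M$, let
$$D=S\setminus(S'\cup T),\qquad D'=S'\setminus(S\cup T).$$
All but a fraction $O(N^{-2})$ of pairs satisfy
$$|D|,|D'|\ge cN,\qquad \nu_S^2,\ \nu_{S'}^2=(\nu^2+o(1))N.$$
To see this, sample the sites of each set independently with probability $M/N$ and apply Hoeffding's inequality with deviation $N^{3/4}$. Then condition on both sizes being $M$, an event of probability at least $c/N$.

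Fix such a pair. Let $\mathcal G$ be generated by $n$ and the columns outside $D\cup D'$. The vector $y$ is $\mathcal G$-measurable, and $E_S,E_{S'}$ are independent given $\mathcal G$.

**Conditional law of the amplitudes.** Write $J=S\setminus D$ and $\ell=|D|=M-|J|$, and set
$$\hat\nu=\sqrt{M/\ell}\,\|P_Jy\|,\qquad \Gamma=\frac\ell M(A_J^{\mathsf T}A_J)^{-1},\qquad m=A_J^+y,$$
where $A_J^+$ is the pseudoinverse. The equation $A_Sr_S=y$ splits into
$$P_JA_Dr_D=P_Jy,\qquad r_J=m-A_J^+A_Dr_D.$$
Given $\mathcal G$, the matrix $P_JA_D$ is an $\ell$-by-$\ell$ Gaussian matrix in the range of $P_J$. It is independent of $A_J^+A_D$. The inverse of a square standard Gaussian matrix maps a unit vector to a rotation-invariant vector of length distributed as $1/|\gamma|$, where $\gamma\sim\mathrm N(0,1)$. Consequently, we can write
$$r_D=s\,\frac{\sqrt\ell\,g'}{\|g'\|},\qquad r_J=m+s\,\Gamma^{1/2}g,\qquad s=\frac{\hat\nu}{|\gamma|}, \tag{B.1}$$
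with independent standard Gaussian $\gamma,g,g'$.

Outside a $\mathcal G$-event of probability $O(N^{-2})$,
$$\hat\nu=(\nu+o(1))\sqrt N,\qquad \|m\|\le C\sqrt N,\qquad \max_{i,j}|\Gamma_{ij}-\delta_{ij}|=o(1). \tag{B.2}$$
The first two statements follow from (A.1) for $J$, since $\nu_J=\nu_S$ and $\ell\ge cN$. For the third, each 2-by-2 principal submatrix of $\Gamma$ is distributed as $\ell(G^{\mathsf T}G)^{-1}$, with $G$ an $(\ell+2)$-by-2 standard Gaussian matrix. Apply the singular value bound and a union bound.

**Poisson limit.** Assume (B.2). Let $q_N(t)$ be the probability of $E_S$ given $\mathcal G$ and $|\gamma|=t/\sqrt N$. For fixed $t>0$, we have $s=(1+o(1))\nu N/t$. The factor $\sqrt\ell/\|g'\|$ tends to one in probability, so removing it only changes the threshold by a factor $1+o(1)$.

The vector $r_S/s$ is then Gaussian. Its means are uniformly $o(1)$, and its covariance is entrywise within $o(1)$ of the identity. For fixed $k$, every $k$ coordinates therefore have joint density $(1+o(1))(2\pi)^{-k/2}$ on $[-\eta/s,\eta/s]^k$. It follows that the $k$th factorial moment of $\#\{i\in S:|r_i|\le\eta\}$ tends to $(\mu t)^k$, where
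$$\mu=\sqrt{2/\pi}\,\alpha\eta/\nu.$$
This count is thus asymptotically Poisson, and $q_N(t)\to e^{-\mu t}$.

For a bound valid at all $t$, note that $E_S$ and $\|g'\|\ge\sqrt\ell/2$ force $|g_i'|>\eta/(2s)$ for every $i\in D$. Hence $q_N(t)\le e^{-ct}+2e^{-cN}$. The second term contributes $O(\sqrt Ne^{-cN})$ to the next integral, and dominated convergence gives
$$\sqrt N\,\mathbb P(E_S\mid\mathcal G)=\sqrt{\frac2\pi}\int_0^\infty e^{-t^2/2N}q_N(t)\,dt\longrightarrow\frac{\sqrt{2/\pi}}{\mu}=\frac\nu{\alpha\eta}.$$
This holds along every sequence of typical pairs and realizations satisfying (B.2), so it is uniform. The same applies to $S'$. Thus, for typical pairs,
$$\mathbb P(E_S)=(1+o(1))p_*,\qquad \mathbb P(E_S\cap E_{S'})=(1+o(1))p_*^2.$$
Atypical pairs are negligible because $N^{-2}=o(p_*^2)$. Chebyshev's inequality proves (4) for the supports of size $M$.

**Smaller supports.** Let $\alpha\le1/2$, so that $\binom Nk\le2\binom NM$ for $k\le M$ and large $N$. The sets of size less than $M/2$ number at most $e^{-cN}\binom NM$. So do the sets of size between $M/2$ and $M$ with fewer than $(1-a)M/4$ null sites.

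Consider any other set, of size $M-d$ with $d\ge1$. By (A.1) and $\nu_S\le C\sqrt N$, the probability that $|r_i|>\eta/2$ on all its null sites is at most
$$e^{-cN}+\mathbb E\,e^{-c\sqrt N\chi_{d+1}}\le CN^{-\min(d+1,4)/2}.$$
Summing over $d$, the expected number of such sets is $O(N^{-1})\binom NM$. Markov's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 2

**Lemma 2.** *There are $\delta_0\in(0,1)$ and $c,C>0$ such that the following holds w.h.p., simultaneously for all $p\in[\lambda,(1+\delta_0)\lambda]^N$. Every minimizer $S$ of $F_p$ is steady, gives an exact ground state of (1) at $r(S)$, and satisfies*
$$\|r-x\|^2\le CN,\qquad \|e_S\|^2\ge cN.$$

*Proof.* **Upper bound on $|S|$.** Set aside $cN$ null columns, with $c<\min(1-a,1-\alpha)$. Fix a set $S'$ of $M-d$ other columns, where $d$ is even and $d/M\to\varepsilon_1>0$. By (A.1), $\|e_{S'}\|^2\le Cd$ w.h.p., with $C$ independent of $\varepsilon_1$.

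For the reserved columns, the vectors $\sqrt M P_{S'}A_j$ are independent standard Gaussian vectors in dimension $d$, conditionally on $A_{S'}$ and $y$. Fix a large $t$ and then a small $\varepsilon_1$. With high probability, $d/2$ of these vectors have component at least $t$ along $e_{S'}$. Their sum has component at least $td/2$ along $e_{S'}$ and orthogonal component of norm at most $d$.

Adding these columns leaves squared residual at most $4Cd/t^2\le\lambda d/2$. (If $e_{S'}=0$, no addition is needed.) Hence $\min\mathcal H\le\lambda(M-d/4)$. Since $\lambda|S|\le F_p(S)\le(1+\delta_0)\min\mathcal H$, we obtain $|S|\le(1-\varepsilon_1/8)M$ for small $\delta_0$.

**Error and residual.** Lemma 1 now gives $\|r-x\|^2\le CN$. By (A.2), each $r_i$ is zero or has modulus at least $\eta/2$. At least $cN$ sites have $\eta/8<|x_i|<\eta/4$, so $\|r-x\|^2\ge cN$. Lemma 1 then gives $\nu_S^2\ge cN$ and $\|e_S\|^2\ge cN$.

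**Lower bound on $|S|$.** By (A.2), $|\langle A_j,e_S\rangle|\le2\eta$ off $S$. For a fixed set of size at most $(1-a)N/2$, the null columns outside it are independent of its residual. The probability that these inequalities and $\|e_S\|^2\ge cN$ all hold is therefore at most $e^{-c'N}$. A union bound gives $|S|\ge c_2N$ for some $c_2>0$.

**Steadiness.** Given $A_j$, the variables $\langle A_i,A_j\rangle$, $i\ne j$, are independent Gaussians. For small $c$, w.h.p. and for every $j$, fewer than $c_2N/2$ of them have modulus below $c/\sqrt N$. Thus
$$\|A_j\|^2-\kappa_j\ge\frac{\|A_{S\setminus\{j\}}^{\mathsf T}A_j\|^2}{\|A\|^2}\ge c.$$
Decreasing $\delta_0$, we get $(1+\delta_0)\kappa_j<\|A_j\|^2$ for all $j$. Equation (A.2) now implies (2).

Finally, for $B\subset S$,
$$\tfrac12\|e_S+A_Br_B\|^2\ge\tfrac12\|e_{S\setminus B}\|^2\ge\tfrac12\|e_S\|^2+\lambda|B|.$$
Switching off $B$ at fixed $r$ therefore cannot lower (1). Switching on a site with $r_j=0$ only costs $\lambda$. ∎

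**Random prices.** Fix $\delta\in(0,\delta_0]$. Let $\omega_j$ be independent and uniform on $\{\pm\frac12\}$. For $0\le s\le\delta$, put
$$p_j=\lambda(1+\delta/2-s\omega_j),\qquad p_\pm=\lambda(1+\delta/2\pm s/2),\qquad f_s=\min F_p.$$
Let $\sigma$ indicate a minimizer, with ties broken uniformly at random. For a site $j$, define
$$\psi(t)=\min_{S\not\ni j}\Big[\tfrac12\|P_S(y-x_jA_j+tA_j)\|^2+\sum_{i\in S}p_i\Big],\qquad \phi(t)=\sqrt{2(\psi(t)-\min\psi)}.$$
The function $\psi$ is independent of $(x_j,\omega_j)$. The best cost without $j$ is $\psi(x_j)$, and the best cost with $j$ is $\min\psi+p_j$. Therefore
$$\mathbb E[\sigma_j\omega_j]\ge\tfrac14\,\mathbb P\big(\sqrt{2p_-}<\phi(x_j)<\sqrt{2p_+}\big)\ge0. \tag{C.1}$$
For $j\in T$, we bound this probability below by $cs$, using three facts.

1. *The function $\phi$ is $\|A_j\|$-Lipschitz.* It is a minimum of square roots of non-negative quadratics in $t$, each with leading coefficient at most $\|A_j\|^2$.

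2. *With probability at least $c_0>0$, we have $\phi(0)>2\eta$ and $\|A_j\|\le2$.* Let $e_0$ be an optimal residual for $\psi(0)$, chosen independently of $A_j$. Lemma 2, applied with site $j$ deleted, gives $\|e_0\|^2\ge cN$ w.h.p. Now use $\phi(0)\ge|\langle A_j,e_0\rangle|/\|A_j\|$.

3. *For a large constant $L$, we have $\min_{|t|\le L}\phi(t)\le\sqrt{2p_-}$ with probability at least $1-c_0/2$.* If $\omega_j=\frac12$, then $t=x_j-r_j$ satisfies $\phi(t)\le\sqrt{2p_-}$, whether or not $j$ is selected. Lemma 2 and exchangeability on $T$ give $\mathbb P(|x_j-r_j|>L)\le C/L^2+o(1)$. Since $\phi$ is independent of $\omega_j$, the claim follows.

With probability at least $c_0/2$, the 2-Lipschitz function $\phi$ thus crosses $(\sqrt{2p_-},\sqrt{2p_+})$ within $[-L,L]$. This interval has length at least $\eta s/3$, so its preimage in $[-L,L]$ has measure at least $\eta s/6$. The independent Gaussian $x_j$ falls in the preimage with probability at least $cs$.

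For almost every $s$, we have $df_s/ds=-\lambda\sum_j\sigma_j\omega_j$. Integrating (C.1) gives
$$\mathbb Ef_\delta\le\mathbb Ef_0-c\delta^2N. \tag{C.2}$$

**Concentration.** Let $\tilde f_s$ be the minimum of $\frac12\|y-Ar\|^2+\sum_{r_i\ne0}p_i$ over $\|r\|^2\le C_1N$. For large $C_1$, Lemma 2 gives $\tilde f_s=f_s$ w.h.p. Both lie in $[0,\|y\|^2/2]$, so $\mathbb E|f_s-\tilde f_s|=o(N)$.

As a function of the standard Gaussian variables $(\sqrt MA,x_T,n)$, the quantity $\tilde f_s$ is locally Lipschitz. Its squared gradient is almost everywhere at most
$$\|y\|^2\Big(\frac{(\|x\|+\sqrt{C_1N})^2}{M}+\|A\|^2+\beta^2\Big),$$
which has expectation $O(N)$. Changing one $\omega_j$ changes $\tilde f_s$ by at most $\lambda$. The Gaussian Poincaré and Efron–Stein inequalities give $\operatorname{Var}\tilde f_s=O(N)$. By (C.2), $f_\delta\le f_0-c\delta^2N$ w.h.p.

**Counting.** A minimizer $S$ at $s=\delta$ satisfies $f_\delta\ge f_0-\lambda\delta\sum_{j\in S}\omega_j$. Hence, w.h.p.,
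$$\sum_{j\in S}\omega_j\ge c_3\delta N. \tag{C.3}$$
Also $\mathcal H(S)\le f_\delta\le\min\mathcal H+\lambda\delta N$.

Take $\delta=\varepsilon/\lambda$, and let $\mathcal S$ be the family of all states described in Theorem 2. By Lemma 2, w.h.p. some member of $\mathcal S$ satisfies (C.3). The family $\mathcal S$ is independent of $\omega$. Given $\mathcal S$, Hoeffding's inequality bounds the probability of this event by $|\mathcal S|e^{-2c_3^2\delta^2N}$. Therefore $|\mathcal S|\ge e^{c_3^2\delta^2N}$ w.h.p. ∎

## Appendix D. Proofs of Theorems 3 and 4

Constants here depend only on $a$ and $\alpha$, and on $\zeta$ in the last part. Write $B=S\triangle T$ and $u=u(S)$.

**Lemma 3.** *There are $C$ and $\delta_1\in(0,(\alpha-a)/4)$ such that $\rho(b)=C\sqrt{b\log(1/b)}\le\frac12$ for $b\le\delta_1$, and the following holds w.h.p. Whenever $|B|\le bN$ with $1/N\le b\le\delta_1$, and $E\supset B$ has at most $2bN$ sites,*
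$$\|(u-u^\circ)_E\|\le\rho(b)\|u_B\|,\qquad \max_i\kappa_i\le(1+\rho(b))\kappa. \tag{D.1}$$

*Proof.* For fixed $E$ of size $m$, the matrix $X=P_{T\setminus E}A_E/\sqrt\kappa$ is Gaussian, with $\kappa M+O(m)$ rows and entry variance $1/(\kappa M)$. Apply the singular value bound with $t^2=4m\log(eN/m)$, and take a union bound over $E$. For large $C$, this gives $\|X^{\mathsf T}X-I\|\le\rho(b)/2$ for all $|E|\le2bN$ and all $b$ in the stated range.

Both $S$ and $T$ contain $T\setminus E$ and are contained in $T\cup E$. For either set $S'$, we have $e_{S'}=P_{T\setminus E}(y-A_Er(S')_E)$. Subtracting the two pure local fields gives
$$(u-u^\circ)_E=(I-X^{\mathsf T}X)\,(r(S)-r(T))_E.$$
Since $r(S)=u\mathbf 1_S$ and $r(T)=u^\circ\mathbf 1_T$,
$$\|(r(S)-r(T))_E\|\le\|(u-u^\circ)_E\|+\|u_B\|.$$
This proves the first bound. For the second, take $E=B\cup\{i\}$ and use $\kappa_i\le\kappa\|X_i\|^2$. ∎

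**Distribution of $u^\circ$.** Put $\tau=\beta/\sqrt\kappa$. On $T$, Eq. (A.1) shows that the empirical law of $u^\circ$ tends to $\mathrm N(0,1+\tau^2)$. Off $T$, its entries $\beta\langle A_j,P_Tn\rangle/\kappa$ are conditionally independent Gaussians. Their empirical law tends to $\mathrm N(0,\tau^2)$, together with its second moment.

Let $t=\eta/\tau$ and $q=\mathbb P(|z|>t)$, so that $t\to\infty$ and $\eta+q\le Cw$. For large $t$, we have $\mathbb E[z^2;|z|>t]\le Ct^2q$ and $\mathbb P(|z|>t/2)\le q^{1/5}$. Hence, w.h.p.,
$$\sum_{j\notin T}(u_j^\circ)^2\mathbf 1\{|u_j^\circ|>\eta\}\le C\eta^2wN,\qquad \#\{j\notin T:|u_j^\circ|\ge\eta/2\}\le Cw^{1/5}N. \tag{D.2}$$

Set $\varepsilon=w^{1/40}$ and
$$W^\pm=\{i:(1\mp3\varepsilon)\eta<|u_i^\circ|\le(1\pm3\varepsilon)\eta/\kappa\}.$$
Each of $W^-\subset W\subset W^+$ has $(1+o(1))wN$ sites. Indeed, the true sites give the first term of (5). For the null sites,
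$$\mathbb P(|z|>(1\pm3\varepsilon)t)=q+o(w). \tag{D.3}$$
If $t^2\le16\log(1/w)$, this follows from $\varepsilon t^2\to0$. Otherwise, both probabilities are at most $w^2$. The null mass beyond the upper endpoint is $o(q)$, because $\kappa<1$.

**Localization.** Suppose that $S$ is near and
$$|u_i|\ge3\eta/4\ \text{ on }S\setminus T,\qquad |u_i|\le2\eta/\kappa\ \text{ on }T\setminus S. \tag{D.4}$$
Put $b=\max(|B|/N,w)$. By (D.1), (D.2) and (D.4),
$$\|u_B\|\le\|u_{T\setminus S}\|+\|u^\circ_{S\setminus T}\|+\tfrac12\|u_B\|\le C\eta\sqrt{bN}+\tfrac12\|u_B\|.$$
Thus every set $Q$ of at most $bN$ sites satisfies
$$\|(u-u^\circ)_Q\|^2\le C\eta^2b^2\log(1/b)N. \tag{D.5}$$
Decrease $\delta_1$ so that (D.5) allows at most $bN/2$ sites of $B$ with $|u_i-u_i^\circ|>\eta/4$. Every other site of $B$ is either true with $|u_i^\circ|\le3\eta/\kappa$, or null with $|u_i^\circ|\ge\eta/2$. By (D.2), it follows that
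$$b\le Cw^{1/5}. \tag{D.6}$$

**Upper bound in Theorem 3.** A near steady state satisfies (D.4). Call a site *exceptional* if $|u_i-u_i^\circ|>\varepsilon\eta$. By (D.5) and (D.6), there are at most $w^{1/10}bN$ exceptional sites. At every other site, (3) gives
$$i\in S\Rightarrow|u_i^\circ|>(1-2\varepsilon)\eta,\qquad i\notin S\Rightarrow|u_i^\circ|\le(1+2\varepsilon)\eta/\kappa. \tag{D.7}$$
With (D.3), this yields $b\le Cw+w^{1/10}b$. Hence $b\le Cw$, and at most $Cw^{11/10}N$ sites are exceptional.

Outside $W^+$ and the exceptional sites, $S$ agrees with $T_1$. The number of sets of at most $Cw^{11/10}N$ sites is $\exp(o(w)N)$. This proves the first half of (a) and the upper bound in (b).

**Lower bound in Theorem 3.** Given $U\subset W^-$, set $p_i=\kappa\theta_i^2/2$, where
$$\theta_i=(1+\varepsilon)\eta\ \text{ on }U,\qquad \theta_i=(1-\varepsilon)\eta/\kappa\ \text{ elsewhere}.$$
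Let $S_U$ minimize $F_p$ among the near sets. By (A.2) and (D.1), whenever flipping site $i$ leaves the set near,
$$|u_i|\ge\frac{\theta_i}{\sqrt{1+\rho(b)}}\ \ (i\in S_U),\qquad |u_i|\le\theta_i\sqrt{1+\rho(b)}\ \ (i\notin S_U). \tag{D.8}$$
Flips towards $T$ are always allowed, so (D.4) holds. Then (D.6) shows that every single flip is allowed and that $\rho(b)=o(\varepsilon)$. Thus (D.8) holds at all sites, and $S_U$ is an exact steady state.

Equation (D.8) also shows that a non-exceptional site of $W^-$ belongs to $S_U$ exactly when it belongs to $U$. Since $|W^+\setminus W^-|=o(w)N$, this proves the converse in (a). Each steady state arises from at most $\exp(o(w)N)$ sets $U$, which gives the lower bound in (b). ∎

**Proof of Theorem 4(a).** Now $u^\circ=x$ and $w$ is a constant multiple of $\eta$. Let $V(S)=\|x_{T\setminus S}\|^2$. There are $\exp(o(1)N)$ sets with $|B|\le C\eta N$. Equation (A.1), chi-square concentration and a union bound give, for all of them,
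$$\|r-x\|^2=V(S)\Big(1+\frac a{\alpha-a}+o(1)\Big)=(1+o(1))\frac{V(S)}\kappa. \tag{D.9}$$
For $\theta$ of order $\eta$, the law of large numbers gives
$$\sum_{|x_i|\le\theta}x_i^2=(1+o(1))\kappa R(\theta)N. \tag{D.10}$$
For a near steady state, the exceptional sites contribute $o(\eta^3)N$ to $V(S)$. This follows from (D.4), (D.5) and $x_i^2\le2u_i^2+2(u_i-x_i)^2$. Equations (D.7), (D.9) and (D.10) now give the stated band. The choice $U=\{i\in W^-:|x_i|>\theta\}$ attains $R(\theta)$.

**Proof of Theorem 4(b).** In any steady state, every site of $B$ has $|r_i-x_i|\ge\eta/2$, except possibly the true sites with $|x_i|<\eta/2$. These number at most $\eta N$. Hence
$$|B|/N\le\eta+4\,\mathrm{RMSE}^2/\eta^2.$$
For small $\eta$, a state with $\mathrm{RMSE}\le\sqrt{\delta_1}\,\eta/4$ is therefore near.

**Proof of Theorem 4(c).** Put $\vartheta_k=\eta_0\zeta^k/\kappa$ for $k\ge-1$. We prove by induction that
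$$|S_k\triangle T|\le\vartheta_{k-1}N,\qquad V(S_k)\le\vartheta_{k-1}^3N.$$
For $k=0$, this follows from the preceding estimates and $a\sqrt{2/\pi}<1$.

Assume it for $k$. Lemma 3 with $b=\vartheta_{k-1}$ gives $\|u_B\|^2\le4V(S_k)$. On every set of at most $bN$ sites, it then gives
$$\sum(u_i-x_i)^2\le C\eta_k^4\log(1/\eta_k)N.$$
Call $i$ exceptional at step $k$ if $|u_i-x_i|>\eta_k^{5/4}$. There are $o(\eta_k)N$ such sites, and their squared deviations sum to $o(\eta_k^3)N$.

By (6), every site of $S_{k+1}\setminus T$ is exceptional. Every site of $T\setminus S_{k+1}$ has $|u_i|\le(1+o(1))\vartheta_k$. Therefore
$$|S_{k+1}\triangle T|\le(a\sqrt{2/\pi}+o(1))\vartheta_kN,\qquad V(S_{k+1})\le(1+o(1))\kappa R(\vartheta_k)N.$$
For small $\eta_0$, this closes the induction.

For the matching lower bound, fix $\varepsilon'>0$ and an integer $m$ with $\zeta^m<\kappa/2$. Let $k$ be large. Consider a site with $|x_i|\le(1-\varepsilon')\vartheta_k$ that is not exceptional at any of the steps $k-m,\dots,k$. At these steps, $|u_i|\le(1-\varepsilon'/2)\vartheta_k$.

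The site is off after step $k-m$, because $\vartheta_k<\eta_{k-m}/2$. It cannot switch on at a later step $l\le k$, since that requires $|u_i|>\vartheta_l\|A_i\|$. Thus $S_{k+1}$ omits all but $o(\eta_k)N$ of the sites with $|x_i|\le(1-\varepsilon')\vartheta_k$. Apply (D.9) and (D.10), and let $\varepsilon'\to0$. ∎
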